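# On the Possible Shapes of the Theta Series Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *theta series ratio* $\Delta_\Lambda(\tau)$ compares the flatness factor of a volume-one lattice with that of $\mathbb Z^n$ at each noise level. Bollauf and Lin asked whether it is always U-shaped for unimodular lattices and for stable lattices. We ask which shapes actually occur, and answer this for two families. For unimodular lattices obtained by Construction A from binary self-dual codes, $\frac1n\log\Delta_\Lambda$ is, for $\tau\ge1$, a convex function of $\xi=\log\bigl(\vartheta_3(i\tau)/\vartheta_3(2i\tau)\bigr)$ that vanishes at $0$ and has slopes in $[-1,0]$. Every such function is attained within $O(n^{-1/2})$ in every even dimension $n$. For stable lattices there is no restriction: up to a constant factor, their ratios approximate every positive continuous function on every compact interval. This already holds for Construction A lattices with integer squared norms and $\Delta_\Lambda\le1$, which can be taken isodual if the target is invariant under $\tau\mapsto1/\tau$. Finally, $\log\Delta_\Lambda$ has at most $1+\sqrt{n/H}$ peaks of height $H$. For $H\ge1$ and even $n$, stable isodual lattices attain the order $\sqrt{n/H}$.

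## I. Introduction

Let $\Lambda\subset\mathbb R^n$ be a lattice of volume one with dual $\Lambda^\star$. It is *unimodular* if $\Lambda=\Lambda^\star$, *isodual* if it is isometric to $\Lambda^\star$, and *stable* if no nonzero sublattice, of any rank, has volume below one. For $\tau>0$, its *theta series* and *theta series ratio* are
$$
\Theta_\Lambda(i\tau)=\sum_{\boldsymbol\lambda\in\Lambda}e^{-\pi\tau\|\boldsymbol\lambda\|^2},\qquad
\Delta_\Lambda(\tau)=\frac{\Theta_\Lambda(i\tau)}{\Theta_{\mathbb Z^n}(i\tau)}=\frac{\Theta_\Lambda(i\tau)}{\vartheta_3^n(i\tau)} .
$$
The *flatness factor* $\epsilon_\Lambda(\tau)=\tau^{n/2}\Theta_\Lambda(i\tau)-1$ controls the information leaked on the Gaussian wiretap channel [2]. Since $\Delta_\Lambda=(1+\epsilon_\Lambda)/(1+\epsilon_{\mathbb Z^n})$, the graph of $\Delta_\Lambda$ shows how the advantage of $\Lambda$ over $\mathbb Z^n$ depends on the noise.

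Two conjectures concern this graph. That of Regev and Stephens-Davidowitz [3] says that $\Delta_\Lambda\le1$ for stable lattices. That of Belfiore and Solé [4] says that $\Delta_\Lambda$ is smallest at $\tau=1$ for unimodular lattices; see [5], [6] for verified cases. Bollauf and Lin [1] observed that both statements hold for a unimodular lattice whose ratio is *U-shaped*, that is, decreasing up to $\tau=1$ and increasing afterwards. They proved this property for the average over binary self-dual codes, and asked whether it extends to all unimodular lattices or all stable lattices.

Later work has concentrated on the bound $\Delta_\Lambda\le1$. Kominers proved it for all lattices from binary self-dual codes [7], by an argument that does not locate the minimum, and for unimodular lattices of rank at most $32$ [8]. Shi, Dai and Solé proved it for extremal unimodular lattices [9]. The counterexamples to the $\ell$-modular Belfiore–Solé conjecture in [10], [11] are orthogonal sums of scaled copies of $\mathbb Z$, and are not stable after rescaling. Keller and Roberts [12] computed $\lim\frac1n\log\Theta_\Lambda$ for several particular families of codes.

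We consider the inverse problem of describing all the graphs that a family can produce. Orthogonal sums multiply ratios, so we work with $\log\Delta_\Lambda$ and leave the vertical scale free.

**Definition 1.** A function $\varphi\colon(0,\infty)\to\mathbb R$ is a *shape* of a family of lattices if $a_j\log\Delta_{\Lambda_j}+b_j\to\varphi$ uniformly on compact sets, for some members $\Lambda_j$ and real numbers $a_j>0$, $b_j$.

**Question.** What are the shapes of Construction A unimodular lattices, and what are the shapes of stable lattices?

Our contributions are the following.

1. For lattices from binary self-dual codes, the shapes are exactly the continuous functions that are invariant under $\tau\mapsto1/\tau$ and are convex and nonincreasing in $\xi$ for $\tau\ge1$. We also determine the possible functions $\frac1n\log\Delta_\Lambda$ up to an error $O(n^{-1/2})$ (Theorem 1 and Corollary 1).

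2. Every continuous function is a shape of stable lattices, even with $a_j=1$. Every continuous function invariant under $\tau\mapsto1/\tau$ is a shape of stable isodual lattices (Theorem 2 and Corollary 2). Example 1 is an explicit stable isodual lattice of dimension $72$ whose ratio has a local *maximum* at $\tau=1$.

3. For lattices from binary self-dual codes, we bound the flatness factor in terms of the secrecy gain, sharply to exponential order (Corollary 3). For stable lattices, we find the order of the largest number of peaks in dimension $n$ (Theorem 3).

Unimodular lattices outside binary Construction A are not classified here, and both conjectures remain open for them.

Several ideas come from other subjects. Lemma 1 is the random-cluster expansion of a weight enumerator [16], [17]. Lemma 3 is a version of the Moore–Shannon inequality [13], proved by the covariance argument of Esary and Proschan [14]. The rounding in Proposition 1 uses error feedback, as in sigma-delta quantization [18].

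## II. Preliminaries

### A. Notation

Codes are binary and linear, and logarithms are natural. We write $\operatorname{wt}$ for Hamming weight, $\mathbf 1$ for the all-one vector, $a_+=\max\{a,0\}$, and $\operatorname{osc}f=\sup f-\inf f$. For a set $\mathscr C$ of words, $W_{\mathscr C}(s)=\sum_{\mathbf c\in\mathscr C}s^{\operatorname{wt}(\mathbf c)}$. For a code $\mathscr C$ and a set $\mathcal S$ of coordinates, $\mathscr C_{\mathcal S}$ is the subcode of words supported in $\mathcal S$.

### B. Lattices and Codes

For an $[n,k]$ code $\mathscr C$, the Construction A lattice $\Lambda_{\mathrm A}(\mathscr C)=2^{-1/2}(\mathscr C+2\mathbb Z^n)$ has volume $2^{n/2-k}$ and dual $\Lambda_{\mathrm A}(\mathscr C^\perp)$. Put
$$
x=\frac{\vartheta_3(2i\tau)}{\vartheta_3(i\tau)},\quad y=\frac{\vartheta_2(2i\tau)}{\vartheta_3(i\tau)},\quad s=\frac yx,\quad u=\frac{\vartheta_4^4(i\tau)}{\vartheta_3^4(i\tau)},\quad \xi=-\log x .
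$$
The Jacobi identities [19, Ch. 4] give
$$
x^2+y^2=1,\qquad x^2-y^2=\sqrt u,\qquad 2xy=\sqrt{1-u},\qquad \xi=\tfrac12\log(1+s^2).
$$
The map $\tau\mapsto u$ is an increasing bijection onto $(0,1)$, and $u(1/\tau)=1-u(\tau)$. The range $\tau\ge1$ corresponds to $0<s\le s_1$ and to $0<\xi\le\xi_1$, where
$$
s_1=\sqrt2-1,\qquad \xi_1=-\log\cos(\pi/8).
$$
For an $[n,n/2]$ code we have [19, Ch. 7]
$$
\Delta_{\Lambda_{\mathrm A}(\mathscr C)}(\tau)=\sum_{\mathbf c\in\mathscr C}x^{n-\operatorname{wt}(\mathbf c)}y^{\operatorname{wt}(\mathbf c)}=e^{-n\xi}\,W_{\mathscr C}(s). \tag{1}
$$
For every volume-one lattice, Poisson summation gives $\Delta_{\Lambda^\star}(\tau)=\Delta_\Lambda(1/\tau)$.

**Lemma 1.** Let $\mathbf a+\mathscr C$ be a coset of a code of length $n$. Let $f(\mathcal S)$ be $1$ if the coset has a word supported in $\mathcal S$, and $0$ otherwise. For $0<s<1$,
$$
W_{\mathbf a+\mathscr C}(s)=\sum_{\mathcal S}s^{|\mathcal S|}(1-s)^{n-|\mathcal S|}\,|\mathscr C_{\mathcal S}|\,f(\mathcal S).
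$$
Consequently, a subcode $\mathscr C'\subseteq\mathscr C$ of index at most $2^r$ satisfies $W_{\mathscr C'}(s)\ge2^{-r}W_{\mathscr C}(s)$.

*Proof.* Put each coordinate in $\mathcal S$ independently with probability $s$. Both sides equal the expected number of words of the coset supported in $\mathcal S$. Since $f\le1$, no coset of $\mathscr C'$ has a larger enumerator than $\mathscr C'$. ∎

We use the FKG inequality [15] in the following form. Let $\mathbb P$ be a positive probability measure on the subsets of a finite set, with $\mathbb P(\mathcal S\cup\mathcal T)\,\mathbb P(\mathcal S\cap\mathcal T)\ge\mathbb P(\mathcal S)\,\mathbb P(\mathcal T)$. Then any two nondecreasing functions have nonnegative covariance.

### C. Admissible Lattices

**Definition 2.** A $k\times k$ matrix $\mathsf M$ over $\mathbb F_2$ is *admissible* if it is invertible and all its rows and columns have odd weight. We put $\mathscr C(\mathsf M)=\{(\mathbf a,\mathbf a\mathsf M):\mathbf a\in\mathbb F_2^k\}$, call $\Lambda_{\mathsf M}=\Lambda_{\mathrm A}(\mathscr C(\mathsf M))$ an *admissible lattice*, and write $\Delta_{\mathsf M}$ for its ratio.

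These are complementary information set codes in the sense of [20]. Up to a permutation of coordinates, self-dual codes are the case $\mathsf M\mathsf M^{\mathsf T}=\mathsf I$. Block sums of admissible matrices are admissible, their ratios multiply, and $\Delta_{\mathsf I}=1$.

**Lemma 2.** Let $\mathsf M$ be admissible. Then $\Lambda_{\mathsf M}$ is stable, its squared norms are integers, its dual is isometric to $\Lambda_{\mathsf M^{\mathsf T}}$, and $\Delta_{\mathsf M}\le1$.

*Proof.* The code $\mathscr C=\mathscr C(\mathsf M)$ has even weights, so the squared norms are integers. Its dual is $\{(\mathbf b\mathsf M^{\mathsf T},\mathbf b)\}$. As in [7], Cauchy–Schwarz and the invertibility of $\mathsf M$ give $\sum_{\mathbf a}s^{\operatorname{wt}(\mathbf a)}s^{\operatorname{wt}(\mathbf a\mathsf M)}\le(1+s^2)^k$, that is, $\Delta_{\mathsf M}\le1$.

In any lattice, among the nonzero sublattices minimizing $\operatorname{vol}^{1/\operatorname{rank}}$, one contains all the others [21]. This sublattice is primitive and invariant under all automorphisms. Every sign change of coordinates preserves $\Lambda_{\mathsf M}$, so the sublattice is $\Lambda_{\mathsf M}\cap\mathbb R^{\mathcal S}$ for some $\mathcal S$. Its volume is $2^{|\mathcal S|/2-\dim\mathscr C_{\mathcal S}}$. A codeword is determined by either of its halves, so $\dim\mathscr C_{\mathcal S}\le|\mathcal S|/2$. The volume is therefore at least one. ∎

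## III. Shapes of Construction A Unimodular Lattices

Let $\mathcal K$ be the set of convex, nonincreasing, $1$-Lipschitz functions $\Phi\colon[0,\xi_1]\to\mathbb R$ with $\Phi(0)=0$. The *profile* of a self-dual code $\mathscr C$ of length $n$ is defined by
$$
\Phi_{\mathscr C}(\xi(\tau))=\tfrac1n\log\Delta_{\Lambda_{\mathrm A}(\mathscr C)}(\tau)\quad(\tau\ge1),\qquad \Phi_{\mathscr C}(0)=0 .
$$
It is continuous by (1), and by duality it determines the ratio for all $\tau>0$.

**Theorem 1.**

(a) The profile of every binary self-dual code lies in $\mathcal K$.

(b) For every $\Phi\in\mathcal K$ and every even $n$, there is a binary self-dual code $\mathscr C$ of length $n$ with $\max|\Phi_{\mathscr C}-\Phi|\le Cn^{-1/2}$, where $C$ is an absolute constant.

### A. Convexity of the Profile

**Lemma 3.** For any coset of any code, $g=W_{\mathbf a+\mathscr C}/W_{\mathscr C}$ satisfies
$$
s(1-s)\,g'(s)\ge g(s)\bigl(1-g(s)\bigr),\qquad 0<s<1 .
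$$

*Proof.* By Lemma 1, $g$ is the mean of $f$ under the measure proportional to $\bigl(s/(1-s)\bigr)^{|\mathcal S|}|\mathscr C_{\mathcal S}|$. This measure satisfies the FKG condition, because $\mathscr C_{\mathcal S}+\mathscr C_{\mathcal T}\subseteq\mathscr C_{\mathcal S\cup\mathcal T}$ and $\mathscr C_{\mathcal S}\cap\mathscr C_{\mathcal T}=\mathscr C_{\mathcal S\cap\mathcal T}$. Both $f(\mathcal S)$ and $|\mathcal S|-f(\mathcal S)$ are nondecreasing. Hence
$$
s(1-s)g'=\operatorname{Cov}(f,|\mathcal S|)=\operatorname{Var}f+\operatorname{Cov}(f,|\mathcal S|-f)\ge g(1-g).\qquad∎
$$

*Proof of Theorem 1(a).* Fix a coordinate $j$. For $b\in\mathbb F_2$, let $\mathscr C^b$ consist of the codewords with $c_j=b$, with that coordinate deleted. Since $\mathbf 1\in\mathscr C$, the set $\mathscr C^1$ is a coset of $\mathscr C^0$. Put $g_j=W_{\mathscr C^1}/W_{\mathscr C^0}$.

We first show that $g_j(s_1)=s_1$. For $f\colon\mathbb F_2\to\mathbb R$, let $\hat f(b)=\bigl(f(0)+(-1)^bf(1)\bigr)/\sqrt2$. Poisson summation over the self-dual code gives
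$$
\sum_{\mathbf c\in\mathscr C}\prod_l f_l(c_l)=\sum_{\mathbf c\in\mathscr C}\prod_l\hat f_l(c_l).
$$
For $l\ne j$ take $f_l=(1,s_1)$, for which $\hat f_l=f_l$. Take $f_j=(-s_1,1)$, for which $\hat f_j=-f_j$. The sum then vanishes, which says that $W_{\mathscr C^1}(s_1)=s_1W_{\mathscr C^0}(s_1)$.

In particular, the indicator in Lemma 1 is not constant, so $0<g_j<1$ on $(0,1)$. By Lemma 3, the function
$$
\log\frac{g_j}{1-g_j}-\log\frac s{1-s}
$$
is nondecreasing. It vanishes at $s_1$, so $g_j(s)\le s$ for $s\le s_1$. On that range, Lemma 3 now gives
$$
\frac{sg_j'}{g_j}\ge\frac{1-g_j}{1-s}\ge1 .
$$
Thus $\rho_j=g_j/s$ is nondecreasing on $(0,s_1]$ and takes values in $(0,1]$.

Counting weights one coordinate at a time gives $W_{\mathscr C}'/W_{\mathscr C}=\sum_jg_j/(1+sg_j)$. Since $d\xi/ds=s/(1+s^2)$, equation (1) yields
$$
\Phi_{\mathscr C}'(\xi)=-\frac1n\sum_{j=1}^n\frac{1-\rho_j}{1+s^2\rho_j}.
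$$
Each fraction lies in $[0,1]$ and is nonincreasing in $s$, hence in $\xi$. Therefore $\Phi_{\mathscr C}\in\mathcal K$. ∎

### B. Realizing Every Profile

We first realize the functions $-\min\{\xi,\gamma\}$, by a random walk through neighboring codes.

**Lemma 4.** For every even $n$ and every $\gamma\in[0,\xi_1]$, there is a self-dual code $\mathscr C$ of length $n$ such that
$$
\bigl|\Phi_{\mathscr C}(\xi)+\min\{\xi,\gamma\}\bigr|\le\frac{\log7}{n}\qquad\text{on }[0,\xi_1].
$$

*Proof.* Let $n=2k$ and $\mathscr C_0=\mathscr C(\mathsf I)$. This code settles the case $\gamma=0$, so assume $\gamma>0$ and put $r=\lceil n\gamma/\log2\rceil$. Define
$$
\mathscr C_{j+1}=(\mathscr C_j\cap\mathbf v_j^\perp)+\langle\mathbf v_j\rangle,
$$
where the $\mathbf v_j$ are independent uniform words of even weight. Each $\mathscr C_j$ is self-dual, and $\mathscr C_r\cap\mathscr C_0$ has index at most $2^r$ in $\mathscr C_0$. Let $\Delta$ be the ratio of $\Lambda_{\mathrm A}(\mathscr C_r)$. By (1) and Lemma 1,
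$$
\Delta\ge\max\{e^{-n\xi},2^{-r}\}\ge\tfrac12e^{-n\min\{\xi,\gamma\}} .
$$

For the upper bound, fix a word $\mathbf c\ne\mathbf 0,\mathbf 1$ of even weight. If $\mathbf c\in\mathscr C_j$, then $\mathbf c\in\mathscr C_{j+1}$ requires $\mathbf c\perp\mathbf v_j$, which has probability $1/2$. If $\mathbf c\notin\mathscr C_j$, it requires $\mathbf v_j\in\mathbf c+\mathscr C_j$, which has probability $2^{1-k}$. By induction,
$$
\Pr[\mathbf c\in\mathscr C_r]\le2^{-r}\,[\mathbf c\in\mathscr C_0]+2^{2-k},
$$
where the bracket is an indicator. For $\tau\ge1$ we have $x+y\le\sqrt2\,x$, so
$$
\mathbb E\Delta\le x^n+y^n+2^{-r}+2^{2-k}(x+y)^n\le2^{-r}+6e^{-n\xi}.
$$
Hence some outcome has $\Delta\le7e^{-n\gamma}$ at $\xi=\gamma$. By Theorem 1(a), $\Delta$ is nonincreasing in $\xi$ and $e^{n\xi}\Delta$ is nondecreasing. So $\Delta\le7e^{-n\min\{\xi,\gamma\}}$ on the whole interval. ∎

*Proof of Theorem 1(b).* For $0\le v\le1$, let $\gamma(v)$ be the measure of $\{\xi:-\Phi'(\xi)>v\}$. Since $-\Phi'$ is nonincreasing with values in $[0,1]$,
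$$
\Phi(\xi)=-\int_0^1\min\{\xi,\gamma(v)\}\,dv .
$$
Write $n$ as a sum of $O(\sqrt n)$ even numbers $n_j=O(\sqrt n)$. Cut $[0,1]$ into intervals of lengths $n_j/n$, and choose a point $v_j$ in each. The integrand is monotone in $v$, so the resulting Riemann sum has error at most $\xi_1\max_jn_j/n$.

Take the direct sum of the codes given by Lemma 4 for the pairs $(n_j,\gamma(v_j))$. Each summand adds an error of at most $(\log7)/n$, so the total error is $O(n^{-1/2})$. ∎

**Corollary 1.** A function $\varphi$ is a shape of the lattices from binary self-dual codes if and only if it is continuous, satisfies $\varphi(1/\tau)=\varphi(\tau)$, and is convex and nonincreasing in $\xi$ for $\tau\ge1$.

*Proof.* The conditions are preserved by positive scaling, by adding constants and by locally uniform limits. They are therefore necessary, by Theorem 1(a).

Conversely, view $\varphi$ as a function of $\xi$, and for small $\delta>0$ replace it on $[0,\delta]$ by a supporting line at $\delta$. The result is Lipschitz, so after subtracting a constant it is a positive multiple of a member of $\mathcal K$. Apply Theorem 1(b) and let $\delta\to0$. ∎

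**Remark 1.** Profiles are analytic, so the ratio of a lattice from a binary self-dual code is either constant or strictly monotone on each side of $\tau=1$. The U-shaped property of [1] is thus one consequence of Theorem 1(a). Part (b) shows that, to exponential order, part (a) is the only constraint on this family.

## IV. Shapes of Stable Lattices

We now weaken $\mathsf M\mathsf M^{\mathsf T}=\mathsf I$ to admissibility. The first step shows that admissible lattices can imitate $W_{\mathscr D}(u)$ and $W_{\mathscr D}(1-u)$ for an arbitrary code $\mathscr D$. The second shows that products of these two kinds of polynomials approximate every positive continuous function, up to a constant factor.

### A. From Weight Enumerators to Admissible Lattices

**Lemma 5.** Let $\mathscr D$ be an $[L,r]$ code, and suppose that an $[L',r]$ code of minimum distance at least $\delta$ exists. Then there is an admissible lattice of dimension $4(L+L')$ such that
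$$
0\le\Delta_{\mathsf M}(\tau)-2^{-r}W_{\mathscr D}(u)\le(1-u)^\delta\qquad\text{for all }\tau>0 .
$$

*Proof.* Let $\mathsf D$ and $\mathsf G$ be generator matrices of the two codes, and put
$$
\mathsf B=\begin{pmatrix}\mathsf D^{\mathsf T}\mathsf G&\mathsf D^{\mathsf T}\mathsf G\\ \mathsf D^{\mathsf T}\mathsf G&\mathsf D^{\mathsf T}\mathsf G\end{pmatrix},\qquad
\mathsf M=\begin{pmatrix}\mathsf I_{2L}&\mathsf B\\0&\mathsf I_{2L'}\end{pmatrix}.
$$
The rows and columns of $\mathsf B$ have even weight, so $\mathsf M$ is admissible. The codewords are $(\mathbf a,\mathbf b,\mathbf a,\mathbf b+\mathbf a\mathsf B)$. In (1), summing over $b_j$ gives $x^2+y^2=1$ if $(\mathbf a\mathsf B)_j=0$, and $2xy=\sqrt{1-u}$ otherwise. Writing $\mathbf a=(\mathbf a',\mathbf a'')$, we obtain
$$
\Delta_{\mathsf M}=\mathbb E\,(1-u)^{\operatorname{wt}(\mathbf m\mathsf G)},\qquad \mathbf m=(\mathbf a'+\mathbf a'')\mathsf D^{\mathsf T}, \tag{2}
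$$
where the bits of $\mathbf a$ are independent and equal $1$ with probability $y^2$.

Since $\mathbb E(-1)^{a_j}=\sqrt u$, orthogonality of characters gives $\Pr[\mathbf m=\mathbf 0]=2^{-r}W_{\mathscr D}(u)$. If $\mathbf m\ne\mathbf 0$, then $\operatorname{wt}(\mathbf m\mathsf G)\ge\delta$. ∎

**Example 1.** Take $\mathscr D=\mathbb F_2$ and let $\mathsf G$ generate the repetition code of length $8$. By (2),
$$
\Delta_{\mathsf M}=f(u)=\tfrac12\bigl(1+u+(1-u)^9\bigr).
$$
The lattice of $\mathsf M\oplus\mathsf M^{\mathsf T}$ is stable and isodual, has dimension $72$, and has ratio $f(u)f(1-u)$. The second derivative of this product at $u=1/2$ is
$$
2\bigl(ff''-f'^2\bigr)=2\left(\frac{769}{1024}\cdot\frac9{32}-\Bigl(\frac{247}{512}\Bigr)^2\right)<0 .
$$
So $\tau=1$ is a strict local maximum of the ratio.

The codes in Lemma 5 contain words of weight two. The next lemma removes all words of low weight while essentially keeping the shape.

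**Lemma 6.** Let $\mathsf M$ be admissible, let $T\subset(0,\infty)$ be a compact interval, and let $\varepsilon>0$ and $d\ge1$. There are an admissible $\mathsf M'$ and an integer $r$ such that $\mathscr C(\mathsf M')$ and its dual have minimum distance at least $d$, and
$$
2^r\Delta_{\mathsf M'}\ge\Delta_{\mathsf M}\ \text{ on }(0,\infty),\qquad 2^r\Delta_{\mathsf M'}\le e^{\varepsilon}\Delta_{\mathsf M}\ \text{ on }T .
$$

*Proof.* Pad $\mathsf M$ with an identity block to a large odd order $k$; this does not change $\Delta_{\mathsf M}$. Put $r=\lfloor\sqrt k\rfloor$ and $\mathsf M'=\mathsf M+\mathsf U\mathsf V$, where the $r$ columns of $\mathsf U$ and the $r$ rows of $\mathsf V$ are independent uniform vectors of even weight. All rows and columns of $\mathsf M'$ have odd weight. The words with $\mathbf a\mathsf U=\mathbf 0$ belong to both codes, so Lemma 1 gives the lower bound.

With probability $1-o(1)$, the columns of $\mathsf M^{-1}\mathsf U$, which have even weight, are linearly independent. As $k$ is odd, the inner product is nondegenerate on even-weight vectors. Given such a $\mathsf U$, the matrix $\mathsf V\mathsf M^{-1}\mathsf U$ is therefore uniform. Since $\det\mathsf M'=\det(\mathsf I_r+\mathsf V\mathsf M^{-1}\mathsf U)$, the matrix $\mathsf M'$ is invertible with probability at least $1/4-o(1)$. It remains to show that the other conditions hold with probability $1-o(1)$.

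For $\mathbf a\ne\mathbf 0,\mathbf 1$, the vector $\mathbf a\mathsf U$ is uniform. If it is nonzero, then $\mathbf a\mathsf U\mathsf V$ is uniform among even-weight words. Hence
$$
\Pr[\mathbf a\mathsf M'=\mathbf b]\le2^{-r}\,[\mathbf a\mathsf M=\mathbf b]+2^{1-k}. \tag{3}
$$
A union bound over at most $(2k)^d$ words gives the distance condition for the code. The same argument for $\mathsf M'^{\mathsf T}$ gives it for the dual.

Finally, (3) implies
$$
\mathbb E\bigl[2^r\Delta_{\mathsf M'}-\Delta_{\mathsf M}\bigr]\le2^r\bigl(x^{2k}+y^{2k}+2^{1-k}(x+y)^{2k}\bigr),
$$
which is exponentially small in $k$, uniformly on $T$. The random variable is nonnegative. By Markov's inequality, with probability $1-o(1)$ it is at most $1/k$ at each of $k^2$ equally spaced points of $T$. By (1), $\log\Delta_{\mathsf M'}$ and $\log\Delta_{\mathsf M}$ are $O(k)$-Lipschitz on $T$. Thus $\log(2^r\Delta_{\mathsf M'}/\Delta_{\mathsf M})=O(1/k)$ throughout $T$. ∎

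### B. Approximation by Weight Enumerators

**Lemma 7.** Let $I\subset(0,1)$ be a compact interval, and let $m$ be large in terms of $I$. Let $\mathscr E=\mathbb F_2^m\oplus\mathscr E'$, where $\mathscr E'$ is a code of length at most $m$. For every integer $r\ge0$, some subcode $\mathscr D\subseteq\mathscr E$ satisfies
$$
\bigl|\log W_{\mathscr D}(u)-\log\bigl(1+2^{-r}W_{\mathscr E}(u)\bigr)\bigr|\le m^{-2}\qquad(u\in I).
$$

*Proof.* Let $\mathscr D$ be the kernel of a uniform linear map $\mathscr E\to\mathbb F_2^r$. The nonzero words lie in $\mathscr D$ pairwise independently, each with probability $2^{-r}$. Put $V=1+2^{-r}W_{\mathscr E}(u)$ and $\rho=\max_I(1+u^2)/(1+u)<1$. Then
$$
\mathbb E\bigl(W_{\mathscr D}(u)-V\bigr)^2\le2^{-r}\bigl(W_{\mathscr E}(u^2)-1\bigr)+4^{-r}\le2^{-r}W_{\mathscr E}(u^2)\le\rho^mV^2 .
$$
Once $m^{10}\rho^m<1$, some $\mathscr D$ has $|W_{\mathscr D}/V-1|\le m^{-3}$ at each of $m^4$ equally spaced points of $I$. Both logarithms are Lipschitz on $I$ with constant $2m/\min I$, so they differ by $O(m^{-3})$ throughout $I$. ∎

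Let $\sigma(a)=\log(1+e^a)$. In the variable $v=\log W_{\mathscr E}(u)$, Lemma 7 supplies the functions $\sigma(v-r\log2)$, which are smoothed versions of $(v-r\log2)_+$. We will approximate a convex function by a polygon, smooth its corners, and then move the corners to available positions. The next lemma controls the first and last of these steps.

**Lemma 8.** Let $S$ be a $C^3$ function on a compact interval $Y$, with $S'>0$ and $S''>0$. Let $p_1<\dots<p_q$ be the interior points where $S'\in\frac12+\mathbb Z$. Choose the integer $j_0\ge0$ so that
$$
\Pi(v)=j_0v+\sum_{j=1}^q(v-p_j)_+
$$
has as its slope the integer nearest to $S'(v)$, almost everywhere on $Y$.

(a) We have $\operatorname{osc}_Y(\Pi-S)\le\max_Y(1/S'')+\int_Y|S'''|/(S'')^2$.

(b) Let $E_0=0,E_1,\dots,E_q$ be real numbers, let $\delta_j=E_j-E_{j-1}$, and let $j(v)$ be the number of $p_j\le v$. Then
$$
\Bigl|\sum_j\bigl(\sigma(v-p_j-\delta_j)-\sigma(v-p_j)\bigr)\Bigr|\le|E_{j(v)}|+\sum_j|\delta_j|\,e^{|\delta_j|-|v-p_j|}.
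$$

*Proof.* (a) The function $\beta=\frac12\operatorname{dist}(S',\mathbb Z)^2$ is continuous and piecewise $C^1$, lies in $[0,1/8]$, and satisfies $S'-\Pi'=\beta'/S''$ almost everywhere. Integrate by parts over a subinterval of $Y$.

(b) Apply $\sigma(a)=a+\sigma(-a)$ to the terms with $j\le j(v)$. The linear parts add up to $-E_{j(v)}$. Every remaining difference has the form $\sigma(-|v-p_j|\pm\delta_j)-\sigma(-|v-p_j|)$, and $0<\sigma'(a)\le e^a$. ∎

From now on, put
$$
z=\log(1+u),\qquad \psi(z)=-\log(2-u)=-\log(3-e^z).
$$
Both $\psi'=e^z/(3-e^z)$ and $\psi''=3e^z/(3-e^z)^2$ are positive.

**Proposition 1.** Let $\varphi$ be continuous on a compact interval $I\subset(0,1)$, and let $\varepsilon>0$. There are a code $\mathscr D$, an integer $N\ge1$ and a real number $c$ such that
$$
\bigl|\log\bigl(W_{\mathscr D}(u)\,(2-u)^N\bigr)-\varphi-c\bigr|\le\varepsilon\qquad\text{on }I .
$$

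*Proof.* We may assume that $\varphi$ is a polynomial in $z$. Fix a compact interval $I'\subset(0,1)$ containing $I$ in its interior. Constants denoted by $C$ depend only on $I'$.

We fix parameters in the following order. First take an integer $w\ge1$, and then $\eta\in(0,1/3]$. Next take an integer $K\ge1$ such that $\omega(z)=\log(1+u^K)$ is at most $\eta$ on $I'$, and put $Q=\lceil\log2/\min_{I'}\omega\rceil$. Finally let $m\to\infty$. The symbols $O$ and $o$ refer to this limit and may depend on all earlier choices.

*Step 1: a polygon.* Put $N=wm^2$ and use the variable
$$
v=mz+Q\,\omega(z),
$$
for which $dv/dz\ge m$. On the interval $Y$ corresponding to $I'$, define
$$
S(v)=N\psi(z)+\varphi(z)-\tfrac{\pi^2}6\,w\,\psi''(z).
$$
Its derivatives with respect to $v$ satisfy, uniformly on $Y$,
$$
S'=wm\,\psi'(z)+O(1),\qquad S''=w\,\psi''(z)+O(m^{-1}),\qquad S'''=\frac wm\,\psi'''(z)+O(m^{-2}).
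$$
For large $m$, Lemma 8 applies and $Y$ has length at most $m$. Hence $|\Pi-S-c|\le C/w$ on $Y$ for some $c$. Moreover $q\le Cwm$, and consecutive points $p_j$ are at distance between $1/(Cw)$ and $C/w$.

*Step 2: smoothing.* The function $\sigma''$ is the logistic density. It is even, has variance $\pi^2/3$, and is at most $e^{-|a|}$. We have
$$
j_0v+\sum_j\sigma(v-p_j)=\int_{\mathbb R}\Pi(v-a)\,\sigma''(a)\,da .
$$
For $u\in I$, the distance from $v$ to the ends of $Y$ is at least a fixed multiple of $m$. Both $|c|$ and $|\Pi(v-a)|/(1+|a|)$ are bounded by a polynomial in $m$, so values of $|a|$ beyond that distance contribute $o(1)$. In the remaining range, replace $\Pi$ by $S+c$, at a cost of at most $C/w$. Taylor's formula then gives $S(v)+\frac{\pi^2}6S''(v)+c+o(1)$. By the definition of $S$,
$$
\Bigl|j_0v+\sum_j\sigma(v-p_j)-N\psi-\varphi-c\Bigr|\le\frac Cw+o(1)\qquad(u\in I). \tag{4}
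$$

*Step 3: rounding.* Let $z_j$ correspond to $v=p_j$, and put $P_j=p_1+\dots+p_j$. We round these partial sums, so that errors do not accumulate. Set $R_0=Q_0=E_0=0$ and
$$
R_j=\Bigl\lfloor\frac{P_j}{\log2}\Bigr\rfloor,\qquad Q_j=\Bigl\lfloor\frac{P_j-R_j\log2}{\omega(z_j)}\Bigr\rfloor,\qquad E_j=R_j\log2+Q_j\,\omega(z)-P_j .
$$
Then $0\le Q_j\le Q$, and $|E_j|\le\eta$ at $z=z_j$. Since $|z-z_j|\le|v-p_j|/m$, it follows that
$$
|E_j|\le\eta+O\bigl(|v-p_j|/m\bigr).
$$
The gaps between the $p_j$ are bounded. So for large $m$ and $u\in I$ we have $|E_{j(v)}|\le2\eta$ and
$$
|\delta_j|\le\eta\bigl(3+|v-p_j|\bigr)\le1+\tfrac13|v-p_j| .
$$
A unit interval contains at most $Cw$ of the points $p_j$. Lemma 8(b) therefore gives
$$
\Bigl|\sum_j\bigl(\sigma(v-p_j-\delta_j)-\sigma(v-p_j)\bigr)\Bigr|\le Cw\eta\qquad(u\in I). \tag{5}
$$

*Step 4: the code.* Put $r_j=R_j-R_{j-1}$ and $b_j=Q-Q_j+Q_{j-1}$. Then $0\le b_j\le2Q$, and $r_j\ge0$ because $p_j>0$. By construction,
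$$
\sigma(v-p_j-\delta_j)=\log\bigl(1+2^{-r_j}(1+u)^m(1+u^K)^{b_j}\bigr).
$$
Apply Lemma 7 with $\mathscr E'$ a direct sum of $b_j$ repetition codes of length $K$. It gives a code $\mathscr D_j$ for which $\log W_{\mathscr D_j}$ is within $m^{-2}$ of this function on $I$. Also, $e^{j_0v}=(1+u)^{j_0m}(1+u^K)^{j_0Q}$ is exactly the enumerator of a code $\mathscr D_0$.

Let $\mathscr D=\mathscr D_0\oplus\dots\oplus\mathscr D_q$. Since $qm^{-2}=o(1)$, inequalities (4) and (5) give
$$
|\log W_{\mathscr D}(u)-N\psi-\varphi-c|\le\frac Cw+Cw\eta+o(1)\qquad(u\in I).
$$
Choose $w$ large, then $\eta$ small, and then $m$ large. ∎

### C. Every Shape Occurs

**Theorem 2.** Let $\varphi\colon(0,\infty)\to\mathbb R$ be continuous and bounded above. Let $T\subset(0,\infty)$ be a compact interval, and let $\varepsilon>0$ and $d\ge1$. There are an admissible lattice $\Lambda_{\mathsf M}$ and a real number $c$ such that
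$$
\log\Delta_{\mathsf M}\ge\varphi+c-\varepsilon\ \text{ on }(0,\infty),\qquad \log\Delta_{\mathsf M}\le\varphi+c+\varepsilon\ \text{ on }T,
$$
and $\mathscr C(\mathsf M)$ and its dual have minimum distance at least $d$. If $\varphi(1/\tau)=\varphi(\tau)$, the lattice can be taken isodual.

*Proof.* View $\varphi$ as a function of $u$. Let $I=u(T)$, and let $I'\subset(0,1)$ be a compact interval containing $I$ in its interior. Proposition 1 gives $P(u)=W_{\mathscr D}(u)(2-u)^N$ with $|\log P-\varphi-c'|\le\varepsilon/4$ on $I'$. Note that $P\ge1$ on $[0,1]$ and that $(2-u)^N=W_{\mathbb F_2^N}(1-u)$.

Fix $\beta$ with $\max I<\beta<\max I'$. The polynomial $(1+u^K)^{\lceil\beta^{-K}\rceil}$ is a weight enumerator and is at least $1$. As $K\to\infty$, it tends uniformly to $1$ on $I$ and to $\infty$ on $[\max I',1]$. Multiply $P$ by this factor and by the analogous factor in $1-u$. Since $\varphi$ is bounded above, for large $K$ we obtain codes $\mathscr D_1,\mathscr D_2$ such that
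$$
\log\bigl(W_{\mathscr D_1}(u)\,W_{\mathscr D_2}(1-u)\bigr)-\varphi-c'
$$
is at least $-\varepsilon/4$ on $(0,1)$ and at most $\varepsilon/2$ on $I$.

Apply Lemma 5 to $\mathscr D_1$ and $\mathscr D_2$ with $\delta$ large, obtaining $\mathsf M_1$ and $\mathsf M_2$. The ratio of $\mathsf M_1\oplus\mathsf M_2^{\mathsf T}$ is everywhere at least
$$
\frac{W_{\mathscr D_1}(u)\,W_{\mathscr D_2}(1-u)}{|\mathscr D_1|\,|\mathscr D_2|},
$$
and on $I$ it exceeds this by a factor of at most $e^{\varepsilon/4}$. Lemma 6, applied with $\varepsilon/4$, now gives the first assertion.

If $\varphi(1/\tau)=\varphi(\tau)$, enlarge $T$ to be invariant under $\tau\mapsto1/\tau$. Apply the first assertion to $\varphi/2$ and $\varepsilon/2$, and take $\mathsf M\oplus\mathsf M^{\mathsf T}$. ∎

**Corollary 2.** The shapes of stable lattices are all the continuous functions on $(0,\infty)$. The shapes of stable isodual lattices are all the continuous functions invariant under $\tau\mapsto1/\tau$. In both cases one may take $a_j=1$ in Definition 1. Moreover, for every $\tau_0>0$ and every neighborhood of $\{\tau_0,1/\tau_0\}$, the ratio of some stable isodual lattice attains its global minimum only in that neighborhood.

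*Proof.* On a compact interval, any continuous function agrees with a bounded truncation of itself. The statements about shapes thus follow from Theorem 2 and Lemma 2. For the last one, choose an invariant $\varphi$ with $\varphi(\tau_0)=0$ and $\varphi=1$ outside a compact subset of the neighborhood. Take $T\ni\tau_0$ and $\varepsilon<1/2$. ∎

**Remark 2.** The code of an admissible matrix has even weights and contains $\mathbf 1$. By (1), its ratio is a rational polynomial in $u$ of degree at most $n/4$. In the isodual case it is invariant under $u\mapsto1-u$, so it has the form $\sum_{r\le n/8}m_r(u^2-u+1)^r$ with $\sum m_r=1$. This is the closed form used in [1] for unimodular lattices. Thus stability, this closed form and the bound $\Delta_\Lambda\le1$, taken together, impose nothing on the shape except continuity and symmetry.

## V. Consequences for the Flatness Factor in Finite Dimensions

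For a U-shaped ratio, [1] gives $\Delta_\Lambda(1)\le\Delta_\Lambda(\tau)\le1$. For lattices from self-dual codes, Theorem 1 gives the optimal form of these bounds. It also shows that comparing two such lattices at one value $\tau\ge1$ does not determine their order at another.

**Corollary 3.**

(a) Let $\Lambda$ come from a binary self-dual code of length $n$, and let $\chi=1/\Delta_\Lambda(1)$ be its secrecy gain. For $\tau\ge1$,
$$
\max\{\chi^{-1},e^{-n\xi}\}\le\frac{1+\epsilon_\Lambda(\tau)}{1+\epsilon_{\mathbb Z^n}(\tau)}\le\chi^{-\xi/\xi_1}.
$$
For each $\gamma\in[0,\xi_1]$, each of the two bounds is attained within a factor $e^{O(\sqrt n)}$, for all $\tau\ge1$ at once, by a code with $\log\chi=n\gamma+O(\sqrt n)$.

(b) Fix finitely many distinct points $\tau_j\ge1$ and, for each of them, an ordering of $L$ labels. In every large even dimension there are $L$ Construction A unimodular lattices whose flatness factors at each $\tau_j$ are in the prescribed order.

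*Proof.* (a) The bounds follow from $\Phi_{\mathscr C}\in\mathcal K$. For sharpness, apply Theorem 1(b) to $-\min\{\xi,\gamma\}$ and to $-\gamma\xi/\xi_1$.

(b) Take a piecewise linear member of $\mathcal K$ with nodes $\xi(\tau_j)$ and distinct slopes in $(-1,0)$. Its values at the nodes can be perturbed independently without leaving $\mathcal K$. Choose $L$ perturbations with the prescribed orders, and apply Theorem 1(b). ∎

We now ask how much a ratio can oscillate in a given dimension. A *peak of height $H$* of a function is a compact interval containing a point where the function exceeds both endpoint values by at least $H$. Let $p_H(\Lambda)$ be the largest number of such peaks of $\log\Delta_\Lambda$ with disjoint interiors.

**Theorem 3.**

(a) For every $H>0$, every volume-one lattice of dimension $n$ satisfies $p_H(\Lambda)\le1+\sqrt{n/H}$.

(b) There is an absolute constant $c>0$ such that, for every $H\ge1$ and every even $n$, some isodual admissible lattice of dimension $n$ satisfies $p_H(\Lambda)\ge\lfloor c\sqrt{n/H}\rfloor$.

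*Proof.* (a) Let $F=\log\Delta_\Lambda$. The function $\log\Theta_\Lambda(i\tau)$ is convex in $\tau$. So for $\tau\ge1$,
$$
-F''\le n\,\frac{d^2}{d\tau^2}\log\vartheta_3(i\tau)\le2\pi^2n\sum_{l\ge1}l^4e^{-\pi l^2\tau}\le\nu(\tau)^2,\qquad \nu(\tau)=\pi\sqrt{2.01\,n}\;e^{-\pi\tau/2}.
$$
Consider a peak inside $[1,\infty)$ with left endpoint $a$, and let $b$ maximize $F$ on it. Then $F'(b)=0$. As $\nu$ is decreasing,
$$
H\le F(b)-F(a)\le\int_a^b(\tau-a)\,\nu(\tau)^2\,d\tau\le\frac12\Bigl(\int_a^b\nu\Bigr)^2 .
$$
Since $\int_1^\infty\nu<0.6\sqrt n$, there are at most $\frac12\sqrt{n/H}$ such peaks. Passing to $\Lambda^\star$ gives the same bound inside $(0,1]$. At most one further peak has $1$ in its interior.

(b) All implied constants below are absolute. Let $I=[1/4,3/4]$ and $\mu=\lceil C_0H\rceil$, where $C_0$ is a large constant. For an integer $J\ge1$, put $m=\mu J$ and $N=\mu J^2$.

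Apply Lemma 8 to $S(v)=N\psi(v/m)$, where $v=mz$ and $u\in I$. Here $S'=J\psi'$ and $S''=\psi''/\mu$. Hence $j_0,q=O(J)$, the points $p_j$ are at least $1$ apart, and
$$
F_0(u)=\Pi\bigl(m\log(1+u)\bigr)+N\log(2-u)
$$
has oscillation $O(\mu)$ on $I$.

Define $P_j$, $R_j$ and $r_j$ as in Proposition 1, but now take $E_j=R_j\log2-P_j$. Then $|E_j|,|\delta_j|\le\log2$. Use Lemma 8(b), the bound $0\le\sigma(a)-a_+\le e^{-|a|}$, and Lemma 7 with $\mathscr E=\mathbb F_2^m$. As before, a direct sum gives a code $\mathscr D$ of length $(j_0+q)m=O(N)$ with $\log W_{\mathscr D}(u)=\Pi(mz)+O(1)$ on $I$.

Let $r=O(N)$ be the dimension of $\mathscr D\oplus\mathbb F_2^N$. By the Gilbert–Varshamov bound [22], a $[12r,r]$ code of minimum distance at least $3r$ exists. On $I$ we have $(1-u)^{3r}\le2^{-r}$, so the error in Lemma 5 costs at most a factor $2$. Apply that lemma to $\mathscr D\oplus\mathbb F_2^N$ and pass to $\mathsf M\oplus\mathsf M^{\mathsf T}$. This gives an isodual admissible lattice of dimension $O(HJ^2)$ with
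$$
\log\Delta=G(u)-2r\log2+O(1)\ \text{ on }I,\qquad G(u)=F_0(u)+F_0(1-u).
$$

It remains to count the peaks of $G$. We have $\operatorname{osc}G=O(\mu)$. For some absolute integer $C_1$, the function $G$ has at most $C_1J$ corners, and $G''\le-N/2$ away from them. Cut $I$ into $2C_1J$ equal cells, and call a cell *good* if its interior contains no corner. At least $C_1J$ cells are good. Comparing the midpoint of a good cell with its endpoints shows that $G$ oscillates on it by at least $2H'$, where $H'=\mu/(512C_1^2)$.

Suppose that a run $X$ of consecutive cells contains no peak of $G$ of height $H'$. For $u\in X$, put
$$
G^\flat(u)=\max\Bigl\{\min_{X\cap[0,u]}G,\ \min_{X\cap[u,1]}G\Bigr\}.
$$
Then $0\le G-G^\flat<H'$, so $G^\flat$ oscillates by at least $H'$ on each good cell of $X$. But $G^\flat$ is the maximum of two monotone functions, and its total variation is at most $2\operatorname{osc}G$. Hence $X$ contains only $O(1)$ good cells.

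It follows that $G$ has at least $\lfloor c'J\rfloor$ peaks of height $H'$ with disjoint interiors, for an absolute $c'>0$. They give peaks of $\log\Delta$ of height $H'-O(1)$, which is at least $H$ if $C_0$ is large. Take $J=\lfloor c''\sqrt{n/H}\rfloor$, with $c''$ small enough that the dimension is at most $n$, and pad the matrix with an identity block. If $J=0$, the claim is trivial for $c\le c''$. ∎

## VI. Conclusion and Future Directions

For Construction A lattices with generator matrix $(\mathsf I\mid\mathsf M)$, the condition $\mathsf M\mathsf M^{\mathsf T}=\mathsf I$ allows exactly the convex profiles of Theorem 1. Admissibility keeps stability, integer squared norms and the bound $\Delta_\Lambda\le1$, yet allows every shape. The conjecture of [3] for stable lattices therefore cannot be reached by proving that their ratios are U-shaped. A proof of that property for unimodular lattices must use more than the features listed in Remark 2.

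Two questions remain. First, the variable $\xi$ is tied to the sublattice $\sqrt2\,\mathbb Z^n$ of a Construction A lattice. For an arbitrary unimodular lattice, is $\log\Theta_\Lambda(i\tau)$ a convex function of $\log\vartheta_3(i\tau)$ for $\tau\ge1$? Second, Theorem 3 counts only peaks of a fixed height. How many local minima can the ratio of an $n$-dimensional stable lattice have when no height is prescribed?

## References

[1] M. F. Bollauf and H.-Y. Lin, "On the maximum flatness factor over unimodular lattices," arXiv:2403.16932.

[2] C. Ling, L. Luzzi, J.-C. Belfiore, and D. Stehlé, "Semantically secure lattice codes for the Gaussian wiretap channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Ann. of Math.*, vol. 199, 2024.

[4] J.-C. Belfiore and P. Solé, "Unimodular lattices for the Gaussian wiretap channel," arXiv:1007.0449.

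[5] A.-M. Ernvall-Hytönen, "On a conjecture by Belfiore and Solé on some lattices," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] M. F. Bollauf, H.-Y. Lin, and Ø. Ytrehus, "Formally unimodular packings for the Gaussian wiretap channel," arXiv:2206.14171.

[7] S. D. Kominers, "Majorization and Gaussian-mass maximality for Construction-A lattices from binary self-dual codes," arXiv:2606.03482.

[8] S. D. Kominers, "A sharp reverse Minkowski inequality for the Gaussian mass of integral unimodular lattices through rank 32," arXiv:2606.01347.

[9] M. Shi, X. Dai, and P. Solé, "Gaussian mass inequalities for lattices," arXiv:2611.19749.

[10] A.-M. Ernvall-Hytönen and B. A. Sethuraman, "Counterexample to the $l$-modular Belfiore–Solé conjecture," arXiv:1409.3188.

[11] E. V. Vesalainen and A.-M. Ernvall-Hytönen, "On the secrecy gain of $\ell$-modular lattices," arXiv:1708.09239.

[12] C. A. Keller and A. W. Roberts, "Sparse modular forms, lattices, and codes," arXiv:2511.13816.

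[13] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, 1956.

[14] J. D. Esary and F. Proschan, "Coherent structures of non-identical components," *Technometrics*, vol. 5, 1963.

[15] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Comm. Math. Phys.*, vol. 22, 1971.

[16] C. Greene, "Weight enumeration and the geometry of linear codes," *Stud. Appl. Math.*, vol. 55, 1976.

[17] N. Ruozzi, "Beyond log-supermodularity: lower bounds and the Bethe partition function," arXiv:1309.6859.

[18] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, 2003.

[19] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

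[20] C. Carlet, P. Gaborit, J.-L. Kim, and P. Solé, "A new class of codes for Boolean masking of cryptographic computations," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[21] D. R. Grayson, "Reduction theory using semistability," *Comment. Math. Helv.*, vol. 59, 1984.

[22] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.
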